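# The Offline Optimum of a FIFO Queue with Heterogeneous Processing: Hardness and an Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single core serves a First-In-First-Out (FIFO) buffer that holds $B$ unit-sized packets. Each packet needs its own number of processing cycles, and the goal is to transmit as many packets as possible. Online policies for this queue are measured against the clairvoyant optimum. We ask whether that optimum can be computed efficiently. Without the FIFO requirement, a greedy online rule is known to attain it. With the requirement, we prove that the problem is strongly NP-hard when $B$ and the processing requirements are part of the input, and W[1]-hard in the number $d$ of distinct requirements. We also give an exact algorithm that is polynomial for every fixed $d$, and an efficient polynomial-time approximation scheme for arbitrary $B$ and $d$.

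**Keywords:** Buffer Management, FIFO Queueing, Offline Algorithms, Computational Complexity, Approximation Schemes.

## 1 Introduction

A network processor spends a few cycles on a packet that it merely forwards, and many on one that it decrypts or inspects. When packets share a bounded buffer and must leave in order of arrival, an expensive packet holds up everything behind it. Throughput then depends on which packets are admitted.

Kogan, López-Ortiz, Nikolenko, Sirotkin and Tugaryov [1] modelled this situation and analyzed online admission policies. Their paper uses two benchmarks. The theorems compare each policy with OPT, the best clairvoyant FIFO schedule. The simulations compare it with OPT\*, a push-out queue that serves the packet with the least remaining work first and is optimal when order does not matter [2].

The benchmarks can be far apart. Suppose that $B$ packets needing $B$ cycles each arrive in slot $0$, followed by one single-cycle packet in each of the slots $0,\dots,B-1$. Then OPT\* transmits $2B-1$ packets. A FIFO queue that transmits a long packet frees no place by transmission until all arrivals are over, so $\mathrm{OPT}=B$.

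It is therefore natural to ask whether the substitute is needed. *Given a traffic trace, can we compute the FIFO optimum itself, and if not, how close can we get?*

### 1.1 Our Contributions

All results concern one core and unit-sized packets of equal value, as in the analysis of [1]. We write $d$ for the number of distinct processing requirements, and poly for a polynomial of fixed degree in the input length.

In Section 2 we compute OPT in time $\binom{B+d}{d}\cdot\mathrm{poly}$. For a fixed number of packet types, this is polynomial however large the buffer is.

In Section 3.1 we show that the general problem is strongly NP-hard, even if at most one packet arrives per slot. The service order is prescribed and all packets are worth the same, so the difficulty lies entirely in admission. We also prove W[1]-hardness in $d$. Hence running time $f(d)\cdot\mathrm{poly}$ is impossible unless FPT = W[1].

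In Section 3.2 we find a schedule that transmits at least $(1-\varepsilon)\mathrm{OPT}$ packets in time $2^{O(\varepsilon^{-3}\log(2/\varepsilon))}\cdot\mathrm{poly}$. The dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP.

The proofs of two lemmas from Section 3.1 are in the Appendix.

### 1.2 Related Work

Keslassy et al. [2] introduced buffer management with heterogeneous processing and proved the optimality of OPT\*. The FIFO model is due to [1] and its journal version [3]. Kogan et al. [4] studied semi-FIFO policies, which transmit in arrival order but may process in any order. Azar and Gilon [5] considered packets with both processing times and values. These papers bound competitive ratios. We know of no earlier hardness result or approximation scheme for the offline problem considered here.

The closest offline work minimizes the number of jobs lost by a machine with a finite input buffer. Hall, Posner and Potts [6] classify the complexity of many such problems. To our knowledge, their hardness results do not cover equal jobs with a prescribed service order. We recall polynomial algorithms for a fixed buffer size from Nawijn [7], and claim no novelty for that special case of Theorem 1. We have not consulted the full texts of [6,7]. For packets with unit processing, values and deadlines, Li [8] gives exact offline algorithms.

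We borrow three ideas. Lemma 1 is an offline form of the push-out rule of [1]. Encoding edges by sums of vertex codes is a standard device in parameterized reductions (cf. [9]). Discarding periodic blocks to separate a solution into independent parts follows the shifting technique [10].

### 1.3 Model Description

Packets are numbered $1,\dots,n$ in order of arrival. Packet $p$ arrives in slot $a(p)\ge0$ and has integer *work* $r(p)\ge 1$. Packets arriving in the same slot are also ordered by their numbers. We write $r(X)$ for the total work of a set $X$, and call packets lighter or heavier according to their work.

An offline algorithm need not admit a packet that it will later drop, so it only chooses a set $S=\{s_1<\dots<s_N\}$. Serving $S$ in order without needless idling gives the completion times
$$c_0=0,\qquad c_j=\max\{c_{j-1},a(s_j)\}+r(s_j).$$
Packet $s_j$ *starts* at time $c_j-r(s_j)$ and occupies the buffer during $[a(s_j),c_j)$. Thus $S$ is *feasible* if and only if
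$$c_j\le a(s_{j+B})\qquad\text{for all } j\le N-B. \tag{1}$$
OPT is the largest cardinality of a feasible set.

We have $c_j=\max_{i\le j}\bigl(a(s_i)+r(s_i)+\dots+r(s_j)\bigr)$, so no schedule that transmits $S$ in order releases $s_j$ before $c_j$. Our results therefore also apply to the lazy schedules of [1] and the semi-FIFO schedules of [4].

### 1.4 Proposed Algorithms

The exact algorithm is a dynamic program over buffer contents. The approximation scheme assembles a schedule from batches, each taken from a short list. Both rely on the following property of optimal sets.

For a set $S$ and any packet $p$, let $Q_S(p)$ consist of the packets $s\in S$ with $s\le p$ that start at time $a(p)$ or later. We say that they are *waiting at* $p$. A feasible set $S$ is *normal* if every $p\notin S$ is strictly heavier than all packets waiting at $p$.

**Lemma 1.** *Some optimal set is normal.*

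*Proof.* Take an optimal $S$ with the largest sum of packet numbers, and suppose that $p\notin S$ violates normality. The set $Q_S(p)$ consists of consecutive members of $S$ and ends with the last member $s_l$ before $p$. Let $s_\mu$ be its heaviest packet, so that $r(s_\mu)\ge r(p)$. Let $\sigma\ge a(p)$ be the start time of $s_\mu$.

Replace $s_\mu$ by $p$, and use primes for the new set. Only positions $\mu,\dots,l$ change. Their new occupants have all arrived by time $\sigma$, and $c'_{\mu-1}\le\sigma$. Hence, for $\mu\le j\le l$,
$$c'_j\le\sigma+\sum_{i=\mu}^j r(s'_i)=\sigma+\sum_{i=\mu}^j r(s_i)-r(s_\mu)+r(s'_j)\le c_j .$$
The recurrence then gives $c'_j\le c_j$ for all $j$. Also $a(s'_j)\ge a(s_j)$ for all $j$, so (1) still holds. The new set is optimal and has a larger sum, a contradiction. ∎

## 2 Exact Computation for Few Packet Types

**Theorem 1.** *An optimal set can be found in time $\binom{B+d}{d}\cdot\mathrm{poly}$.*

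*Proof.* Call $Q\subseteq\{1,\dots,p\}$ *closed at $p$* if, with each member $s$, it contains all packets in $(s,p]$ of the same work as $s$. A closed set is determined by how many packets of each work it contains. So there are at most $\binom{B+d}{d}$ closed sets of cardinality at most $B$.

Call $S\subseteq\{1,\dots,p\}$ *$p$-good* if it is feasible and $Q_S(p')$ is closed at $p'$ for all $p'\le p$. Every normal set is $n$-good. Indeed, let $s\in Q_S(p)$, $s<p'\le p$ and $r(p')=r(s)$. Then $s$ is waiting at $p'$, so $p'\in S$. Since $p'$ starts after $s$, it belongs to $Q_S(p)$.

The *signature* of a $p$-good set is the pair $(|S|,Q_S(p))$. Let $\varphi(S)$ be the maximum of $a(p)$ and the completion times of the packets in $S\setminus Q_S(p)$.

The algorithm starts with the empty set. For $p=1,\dots,n$, it extends each stored set both by accepting and by rejecting $p$. Among the $p$-good results, it stores one set of least $\varphi$ for each signature. Finally it returns the largest stored set. This takes the stated time.

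For correctness, let $S,S'$ be $p$-good sets with the same signature, with common waiting set $Q$, and with $\varphi(S')\le\varphi(S)$. It suffices to show that if $E\subseteq\{p+1,\dots,n\}$ and $S\cup E$ is $n$-good, then so is $S'\cup E$.

In either schedule, $Q\cup E$ is served in order by a processor available from time $\varphi$. These packets therefore start and finish no later under $S'\cup E$. At any time $t\ge a(p)$, the buffer holds one other packet if $t<\varphi$ and none otherwise. So from time $a(p)$ on, the occupancy under $S'\cup E$ is no larger than under $S\cup E$. Each later waiting set is a final segment of the corresponding set for $S\cup E$, and is therefore closed. ∎

## 3 Complexity of the General Problem

### 3.1 Lower Bounds

**Theorem 2.** *Consider deciding whether $\mathrm{OPT}\ge K$, given the packets, $B$ and $K$, with all numbers written in unary.*

1. *The problem is NP-complete.*
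2. *It is W[1]-hard with parameter $d$.*

*Both statements hold even if at most one packet arrives per slot.*

By (1), the completion of the $j$-th admitted packet determines which arrivals can become the $(j+B)$-th. A full buffer thus passes information forward at distance $B$, while the clock adds up all work done so far. The following systems capture these two effects.

A *chain system* has a lag $W\ge2$, a range $h\ge1$, and variables $x_1,\dots,x_N\in\{0,\dots,h\}$, where $N\ge W$. Variable $i$ has an integer weight $\omega_i\ge1$, an integer budget $\lambda_i\ge0$, and a set $V_i\subseteq\{0,\dots,h\}$ containing $0$. The constraints are
$$\sum_{j\le i}\omega_jx_j\le\lambda_i\qquad(i\le N), \tag{2}$$
$$x_i+x_{i+W}\ge h+[x_i\notin V_i]\qquad(i\le N-W), \tag{3}$$
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise.

A *packing instance* has $W\ge2$ variables $z_j\in V_j$, where again $0\in V_j\subseteq\{0,\dots,h\}$. Its constraints are
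$$\sum_j\alpha_{0j}z_j\ge\beta_0,\qquad \sum_j\alpha_{tj}z_j\le\beta_t\quad(t=1,\dots,R).$$
All coefficients are nonnegative integers, with $\alpha_{0j}\ge1$ and $\beta_0\le h\sum_j\alpha_{0j}$.

**Lemma 2.** *A packing instance can be efficiently transformed into an equivalent chain system with the same $W$ and $h$ and with $N=(2R+1)W$. The weights and budgets are polynomial in $W,R,h$ and the coefficients. Each set of the system is one of the given sets or $\{0,\dots,h\}$.*

**Lemma 3.** *Let $\Lambda$ be the largest weight or budget of a chain system. One can construct packets, $B$ and $K$, written in unary, such that $\mathrm{OPT}\ge K$ if and only if the system is solvable, within the following bounds.*

*(a) If $h=1$ and all $V_i=\{0,1\}$, the time is polynomial in $N$ and $\Lambda$.*

*(b) In general, the time is $2^{O(N)}(h\Lambda)^{O(1)}$, and $d\le15N$.*

*Proof (of Theorem 2).* Membership in NP follows from (1). Independent Set is a packing instance with one $0/1$ variable per vertex and a constraint $z_u+z_v\le1$ per edge. Lemmas 2 and 3(a) give the first statement.

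For the second, we reduce from the W[1]-hard problem of finding a clique of size $\kappa\ge2$ in a graph on vertices $1,\dots,\nu$ [11]. Put $\gamma(v)=3\nu v^2+v$, $G=\gamma(\nu)$ and $h=4G$. The sum $\gamma(u)+\gamma(v)$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$. Introduce variables
$$z_i\in\{0\}\cup\{3G+\gamma(v):v\text{ a vertex}\}\qquad(1\le i\le\kappa),$$
$$z_{ij}\in\{0\}\cup\{3G-\gamma(u)-\gamma(v):uv\text{ an edge}\}\qquad(1\le i<j\le\kappa).$$
Require $z_i+z_j+z_{ij}\le9G$ for all $i<j$, and require the sum of these left-hand sides to be at least $9G\binom\kappa2$.

Every solution satisfies these constraints with equality. Since two variables sum to at most $8G$, no variable is zero. Each $z_i$ therefore names a vertex, and the equalities say exactly that these vertices are pairwise adjacent. Lemma 2 gives $N=O(\kappa^4)$, so Lemma 3(b) completes a parameterized reduction with $d=O(\kappa^4)$.

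To separate simultaneous arrivals, replace $a(p)$ by $na(p)+p-1$ and $r(p)$ by $nr(p)$. The new completion time of $s_j$ lies in $[nc_j,\ nc_j+s_j-1]$. Hence (1) holds for exactly the same sets as before. ∎

Since $\mathrm{OPT}\le n$, a $(1-\frac1{n+1})$-approximation is exact. There is thus no fully polynomial approximation scheme unless P = NP.

### 3.2 An Efficient Approximation Scheme

**Theorem 3.** *For every $\varepsilon\in(0,1)$, a feasible set of at least $(1-\varepsilon)\mathrm{OPT}$ packets can be found deterministically in time $2^{O(\varepsilon^{-3}\log(2/\varepsilon))}\cdot\mathrm{poly}$.*

We admit packets in batches. Looking further ahead in the input may reveal a faster batch, but taking it forfeits the packets passed over. The main step is to show that the number of compromises worth trying depends only on $\varepsilon$.

The notation below is independent of Section 3.1. Assume $n>B$, since otherwise all packets can be accepted. Let $q=\lceil5/\varepsilon\rceil$.

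- If $B<q^2$, put $h=g=P=1$ and $b=B$.
- Otherwise put $h=\lfloor B/q^2\rfloor$, $g=qh$, $P=g+2h$ and $b=\lfloor B/g\rfloor$. Then $q\le b<2q$.

Let $g'=g-h+1$. In both cases $h$ divides $g$, and
$$bg\le B\le2q^2h,\qquad bP\ge B+g-1,\qquad P\ge g+h-1, \tag{4}$$
$$b\le q^2,\qquad g/h\le q,\qquad g-1\le B/q,\qquad g'/P\ge1-3/q. \tag{5}$$
For the bound on $bP$ in the second case, note that $bP\ge bg+2g>B+g$.

Let $F(\sigma,X)$ be the time at which a processor available from time $\sigma$ finishes the set $X$ in FIFO order, ignoring the buffer:
$$F(\sigma,X)=\max\Bigl\{\sigma+r(X),\ \max_{x\in X}\bigl(a(x)+r(\{y\in X:y\ge x\})\bigr)\Bigr\}. \tag{6}$$
It is monotone in $\sigma$ and in $X$.

**Lemma 4.** *Given $\sigma$ and an interval $I$ of at least $g$ packets, one can find in polynomial time a $g$-element set $X=\mathrm{Best}(\sigma,I)\subseteq I$ that minimizes $F(\sigma,X)$ and satisfies*
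$$x\in I,\quad y\in X,\quad x<y,\quad r(x)\le r(y)\quad\Longrightarrow\quad x\in X. \tag{7}$$

*Proof.* Let $f(i,l)$ be the earliest finishing time of $l$ packets chosen from the first $i$ packets of $I$. Then $f(i,0)=\sigma$, $f(0,l)=\infty$ for $l>0$, and
$$f(i,l)=\min\bigl\{f(i-1,l),\ \max\{f(i-1,l-1),a(p)\}+r(p)\bigr\},$$
where $p$ is the $i$-th packet of $I$. This yields a minimizer.

While (7) fails for some $x,y$, replace $y$ by $x$. For every $p$, the work of the members numbered $p$ or higher does not grow, so (6) does not grow. The sum of the packet numbers falls, so there are at most $n^2$ replacements. ∎

The *marks* of a $g$-element set are its members in positions $1,h+1,2h+1,\dots,g'$. Any $h$ consecutive members include a mark. To *trim* the set is to keep only its first $g'$ members, so that it ends at its last mark.

Let $I$ be a final segment of the input, and let $I_{<x}$ be its part before packet $x$. For $0\le t<2q^2$, define
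$$X^0=\mathrm{Best}(\sigma,I),\qquad X^{t+1}=\mathrm{Best}(\sigma,I_{<x^t}),$$
where $x^t$ is the last mark of $X^t$. We stop early if fewer than $g$ packets remain.

The *candidates* for $(\sigma,I)$ are the trimmed versions of $X^0$ and of every defined set $\mathrm{Best}(\sigma,I_{<x})$, where $x$ is a mark of some $X^t$ with $t<2q^2$. There are at most $2q^3+1$ candidates, and they include every trimmed $X^t$.

**Lemma 5.** *Let $S$ be normal, and let $Z\subseteq I$ consist of $g$ consecutive members of $S$. Let $C$ be the completion time of $\max Z$ under $S$, and suppose $F(\sigma,Z)\le C$. Then some candidate $X$ has $F(\sigma,X)\le C$. If at least $h$ members of $S$ follow $Z$, and $H$ consists of the first $h$ of them, we can also ensure $\max X<\max H$.*

*Proof.* The trimmed $X^0$ proves the first claim. For the second, we examine $t=0,1,\dots$, maintaining that $X^t$ is defined and $F(\sigma,X^t)\le C$.

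1. *The last mark satisfies $x^t<\max H$.* The trimmed $X^t$ is the required candidate.

2. *Some mark $x$ of $X^t$ lies in $[\min H,\max H]$.* Then $Z\subseteq I_{<x}$, and the trimmed $\mathrm{Best}(\sigma,I_{<x})$ is the required candidate.

3. *Neither case applies.* Then $x^t>\max H$, so $Z\subseteq I_{<x^t}$ and the invariant holds for $t+1$.

In case 3, let $Y^t$ consist of the last $h$ members of $X^t$. The first of these is $x^t$, so they all follow $H$. They all arrive before $C$, because $F(\sigma,X^t)\le C$.

We claim that $Y^t\subseteq S$. Suppose that $y\in Y^t\setminus S$. Under $S$, the packets of $H$ start at time $C$ or later, so they are waiting at $y$. By normality they are lighter than $y$, and (7) gives $H\subseteq X^t$. Then $[\min H,\max H]$ contains $h$ consecutive members of $X^t$, and hence a mark. This is case 2, a contradiction.

If case 3 occurred for all $t<2q^2$, the disjoint sets $Y^t$ would supply $2q^2h\ge B$ members of $S$ that follow $Z$ and arrive before $C$. This contradicts (1). ∎

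*Proof (of Theorem 3).* A *piece* is a sequence $X_1,\dots,X_l$, with $1\le l\le qb$, built as follows. Put $C'_j=0$ for $j\le0$, and let $I_1$ be any final segment of the input. At step $j$, choose a candidate $X_j$ for $(C'_{j-1},I_j)$ and put $C'_j=F(C'_{j-1},X_j)$. For $j>1$, the segment $I_j$ consists of the packets after $\max X_{j-1}$ that arrive at time $C'_{j-b}$ or later.

When a packet of $X_j$ arrives, the batches up to $X_{j-b}$ have left. A piece therefore occupies at most $bg'\le B$ places, and only during its *span* $[a(\min X_1),C'_l)$. The union of pieces with disjoint spans is feasible.

The algorithm lists all pieces. By (5), there are $n\cdot2^{O(q^3\log q)}$ of them. It then selects pieces with disjoint spans and the largest total number of packets, using the standard dynamic program for weighted interval scheduling. This takes the stated time.

To bound the result, let $S=\{s_1<\dots<s_N\}$ be normal and optimal. Any $B$ packets form a feasible set, so $N\ge B$. Define
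$$Z_j=\{s_{(j-1)P+1},\dots,s_{(j-1)P+g}\},\qquad 1\le j\le J=\lfloor(N-g)/P\rfloor+1.$$
Let $C_j$ be the completion time of $\max Z_j$ under $S$. By (5), $J\ge(N-g+1)/P\ge(1-1/q)N/P$. By (1) and (4):

- (i) no packet of $Z_{j+b}$ arrives before $C_j$;
- (ii) for $j<J$, the set $H_j$ of the next $h$ members of $S$ after $Z_j$ exists, and $\max H_j\le\min Z_{j+1}$.

Going through $Z_1,\dots,Z_J$, alternately keep a stretch of $qb$ sets and discard $b$ sets, until the list ends. At least $(1-1/q)J$ sets are kept.

Fix a kept stretch and renumber it $Z_1,\dots,Z_l$. Starting $I_1$ at $\min Z_1$, we construct a piece with $C'_j\le C_j$ for all $j$, and with $\max X_j<\min Z_{j+1}$ for $j<l$. Suppose this holds before step $j$. Together with (i), it gives $Z_j\subseteq I_j$. Monotonicity gives $F(C'_{j-1},Z_j)\le C_j$. Lemma 5 and (ii) now provide $X_j$.

The span of this piece lies within $[a(\min Z_1),C_l)$. By (i), these intervals are disjoint for different stretches. The algorithm therefore obtains at least
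$$(1-1/q)\,Jg'\ge(1-1/q)^2(1-3/q)\,N\ge(1-\varepsilon)N$$
packets. ∎

## 4 Conclusion

Requiring FIFO transmission turns a problem solved by an online greedy rule into a strongly NP-hard one. The FIFO optimum can still be computed in polynomial time for a fixed number of packet types, and approximated to any fixed accuracy in general. Our approximation scheme has large constants and is not meant as a practical tool.

Theorem 1 gives fixed-parameter tractability in $B+d$, and Theorem 2 excludes it in $d$ alone unless FPT = W[1]. We do not know whether it holds in $B$ alone, or in the maximal work $k$ alone. Extending the algorithms to several cores is also open.

## Appendix

*Proof (of Lemma 2).* Arrange the variables in rows $0,\dots,2R$ of length $W$, read row by row, and write $x_{t,j}$ for entry $j$ of row $t$. Constraint (3) links each variable to the one below it. Odd rows use the given sets $V_j$, and even rows use $\{0,\dots,h\}$. The *cost* of a row is its weighted sum.

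Let $\Gamma=1+h\sum_j\alpha_{0j}$, so that $\Gamma>hW$. Row $0$ has weights $\alpha_{0j}$. Rows $2t-1$ and $2t$ both have weights $\Gamma^2\alpha_{tj}+\Gamma$. Put $\Omega_t=h\sum_j(\Gamma^2\alpha_{tj}+\Gamma)$. All variables of row $t$ have the same budget $b_t$, where
$$b_0=\Gamma-1-\beta_0,\qquad b_{2t-1}=b_{2t-2}+\Gamma^2\beta_t+\Gamma hW,\qquad b_{2t}=b_{2t-2}+\Omega_t .$$

Given a solution $z$ of the packing instance, put $z_j$ in the odd rows and $h-z_j$ in the even rows. Then (3) holds. Row $0$ costs at most $b_0$, and row $2t-1$ costs at most $\Gamma^2\beta_t+\Gamma hW$. Rows $2t-1$ and $2t$ together cost $\Omega_t$. So (2) holds as well.

Conversely, let $x$ solve the chain system. By (3), rows $2t-1$ and $2t$ together cost at least $\Omega_t$, and any surplus is a multiple of $\Gamma$. The last budget allows a total surplus of at most $b_0<\Gamma$, so there is none. Hence
$$x_{2t-1,j}+x_{2t,j}=h\qquad\text{and}\qquad x_{2t-1,j}\in V_j .$$
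Applying (3) again gives $x_{2t+1,j}\ge h-x_{2t,j}=x_{2t-1,j}$. Thus $z_j=x_{1,j}$ belongs to $V_j$ and is at most $x_{2t-1,j}$ for every $t$.

The rows before row $2t-1$ cost at least $b_{2t-2}-b_0$. Row $2t-1$ therefore costs at most
$$\Gamma^2\beta_t+\Gamma hW+b_0<\Gamma^2(\beta_t+1),$$
which gives $\sum_j\alpha_{tj}z_j\le\beta_t$. Finally, $z_j\ge h-x_{0,j}$ gives $\sum_j\alpha_{0j}z_j\ge\Gamma-1-b_0=\beta_0$. ∎

For Lemma 3 we need to force a schedule to take the same number of packets from each part of the input. Let $W\ge2$ and $B=mW$. Let the input be a concatenation of $M\ge2W$ *cells*, each with at least $m$ packets. The *base* of a cell is the total work of its $m$ lightest packets. Let $T_i$ be the sum of the bases of cells $1,\dots,i$, with $T_0=0$. A set is *regular* if it takes exactly $m$ packets from every cell.

**Lemma 6.** *Suppose that:*

- *(C1) every packet has work above $\Lambda$, and each packet of cell $i+1$ is heavier than each packet of cell $i$ by more than $\Lambda$;*
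- *(C2) the first $W$ and the last $W$ cells have exactly $m$ packets each, and the first $W$ cells arrive at time $0$;*
- *(C3) for $1\le i\le M-W$, all of cell $i+W$ arrives by time $T_i+\Lambda$.*

*Then every feasible set of at least $mM$ packets is regular. A regular set is served from time $0$ without idling.*

*Proof.* Let $S$ be feasible with $|S|\ge mM$. Call its positions $m(j-1)+1,\dots,mj$ *block $j$*. We show by induction that cells $1,\dots,i$ contribute at most $mi$ packets to $S$. For $i\le W$ this is (C2).

Let $i>W$. By the induction hypothesis, each block $j\le i$ lies in cells numbered $j$ or higher. By (C1), its work is at least the base of cell $j$. Hence $c_{m(i-W)+1}>T_{i-W}+\Lambda$. By (1) and (C3), the packet $s_{mi+1}$, if it exists, lies beyond cell $i$. This completes the induction and shows that $|S|=mM$.

Next, $c_{m(M-W)}\le a(s_{mM})\le T_{M-W}+\Lambda$. A block $j\le M-W$ containing a packet from a later cell would exceed the base of cell $j$ by more than $\Lambda$, contradicting this bound. So each of these blocks lies in its own cell. By the bound just proved and (C2), the remaining $mW$ packets are the last $W$ cells. Thus $S$ is regular.

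Under any regular set, cell $i+W$ has arrived by time $T_i+\Lambda<T_{i+W-1}\le c_{m(i+W-1)}$, so the processor never idles. ∎

*Proof (of Lemma 3).* Put $A=\Lambda+1$, $M=N+2W$, $B=mW$ and $K=mM$, with $m$ specified below. Renumber the variables as $x_{W+1},\dots,x_{W+N}$, so that cell $i$ represents $x_i$. The first $W$ and last $W$ cells are *dummies*. Dummy cell $i$ has $m$ packets of work $D_i$, and we put $\lambda_i=\Lambda$ for it. A variable cell consists of a *head*, a *body* and a *tail*, in this order:

| | Construction (a) | Construction (b) |
|---|---|---|
| $m$ | $2$ | $3h$ |
| $D_i$ | $3Ai$ | $4^iA$ |
| head | one packet of work $D_i+A$ | $h$ packets of work $2D_i$ |
| body | one packet of work $D_i$ | $2h$ packets, described below |
| tail | one packet of work $D_i+A+\omega_i$ | $h$ packets of work $2D_i+\omega_i$ |
| early part | the head | the head and the first $h$ body packets |
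| $\tau_i$ | $T_{i-1}+\Lambda+D_i$ | $T_{i-1}+\Lambda+2hD_i$ |

In (b), the first $l$ body packets have total work
$$lD_i+A\cdot[\,l\text{ is even and }l/2\notin V_i\,]\qquad(0\le l\le2h).$$
Each body packet thus has work $D_i-A$, $D_i$ or $D_i+A$.

The first $W$ cells arrive at time $0$. The early part of cell $i+W$ arrives at time $\tau_i$, and the rest of that cell at time $T_i+\lambda_i$. Dummies have no early part. Since $T_{i-1}+\Lambda\le\tau_i\le T_i$, these times agree with the order of the packets.

Conditions (C2) and (C3) hold by construction. For (C1), every packet has work at least $3A$. The gap between cells $i$ and $i+1$ is at least $2A-\Lambda$ in (a) and at least $2D_i-A-\Lambda$ in (b), and both exceed $\Lambda$. The time bounds are immediate, and $d\le5M\le15N$. By Lemma 6, it remains to show that a feasible regular set exists exactly when the chain system is solvable.

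*Budgets.* For a regular set, put $\pi_i=c_{mi}-T_i$. There is no idling, so $\pi_i$ is the total work taken from cells $1,\dots,i$ in excess of their bases. If the set is feasible, then (1) gives $\pi_i\le\lambda_i\le\Lambda$ for $i\le M-W$.

The base of a variable cell is the work of its head and body. Every body packet is lighter than every head or tail packet by at least $A$, so omitting one would create an excess above $\Lambda$. A feasible regular set therefore takes the whole body, $h-x_i$ head packets and $x_i$ tail packets, for some $x_i\in\{0,\dots,h\}$. Then $\pi_i=\sum_{W<j\le i}\omega_jx_j$, and (2) holds.

Conversely, every $x$ satisfying (2) defines a regular set of this form with $\pi_i\le\lambda_i$. We show that this set is feasible if and only if (3) holds.

*Links.* Condition (1) says that the $l$-th chosen packet of cell $i+W$ arrives no earlier than the $l$-th chosen packet of cell $i$ completes. This holds for the packets arriving at time $T_i+\lambda_i\ge c_{mi}$. The set is therefore feasible if and only if, for every variable cell $i+W$,
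$$\#\{\text{chosen early packets of cell }i+W\}\le\#\{\text{packets of cell }i\text{ completed by }\tau_i\}. \tag{8}$$
Service of cell $i$ begins at time $T_{i-1}+\pi_{i-1}$, where $0\le\pi_{i-1}\le\Lambda$.

In (a), between $D_i$ and $D_i+\Lambda$ cycles are available to cell $i$ before $\tau_i$. A dummy completes one packet, so (8) holds. A variable cell completes its body packet if $x_i=1$, and nothing if $x_i=0$. Then (8) reads $1-x_{i+W}\le x_i$, which is (3).

In (b), between $2hD_i$ and $2hD_i+\Lambda$ cycles are available. A dummy completes $2h$ packets, so (8) holds. A variable cell first completes its $h-x_i$ head packets, leaving between $2x_iD_i$ and $2x_iD_i+\Lambda$ cycles. These suffice for exactly $2x_i-[x_i\notin V_i]$ further packets, by the choice of the body. Then (8) reads
$$2h-x_{i+W}\le h+x_i-[x_i\notin V_i],$$
which is again (3). ∎
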